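# Adaptive Experimental Design with Nearly I.I.D. Data: The Minimax Cost of Keeping Standard Inference Valid

Claude

*Autonomous unpublished manuscript*

## Abstract

An *adaptive experiment* lowers the variance of a treatment effect estimator by learning the assignment probability from earlier subjects. Its observations are dependent, so each method developed for a *randomized control trial* (RCT) must be justified again before it can be used.

This paper asks whether the design itself can remove the dependence. The experiment must report an allocation and $T$ unaltered records. Their joint law must be within total variation distance $\delta$ of one in which the records are an i.i.d. sample from an RCT with that allocation. Every test and confidence set for an RCT then keeps its guarantee up to $\delta$. On average, at most $B$ additional subjects may be enrolled and withheld from the report.

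For $m$ covariates and $\alpha$-Hölder conditional moments, we prove that the minimax excess variance of the reported allocation is, up to constant factors,

$$
\min\Big\{(1+T\delta^2)^{-\frac{\alpha}{\alpha+m}},\ \ (1+B)^{-\frac{2\alpha}{\alpha+m}}+(1+T\delta)^{-\frac{4\alpha}{4\alpha+3m}},\ \ (1+B)^{-\frac{2\alpha}{2\alpha+m}}\Big\}
$$

for all $T$, all $B$ and all $\delta\le 1/100$. The lower bound covers every sequential design, stopping rule and outcome-dependent withholding rule.

The first rate is attained by adding noise to the allocation, and the third by discarding a pilot. The second comes from a new design that withholds a few subjects according to their outcomes, so that this selection bias cancels the one caused by adaptation. We also show that a design that withholds nobody and beats the rate $T^{-\alpha/(\alpha+m)}$ makes some valid RCT test reject a true hypothesis with probability tending to one.

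# Chapter 1. Introduction

An RCT does more than give an unbiased estimate of one parameter. It produces an i.i.d. sample, to which a researcher can apply regression, the bootstrap, subgroup tests, or a method invented years later. An adaptive experiment gives up this property in exchange for efficiency. We determine how much efficiency is available when the property must be kept.

## 1.1 History of Efficient Allocation

**Optimal Allocation:** Allocation in proportion to standard deviations goes back to Neyman (1934). Hahn (1998) derived the efficiency bound for the average treatment effect with covariates. Hahn et al. (2011) minimized it with a two-stage experiment, and Armstrong (2022) showed that sequential designs cannot improve on the minimized bound to first order.

**Learning the Allocation:** Kato (2020), the starting point of this paper, updates the assignment probability after every subject by nonparametric regression and bounds the resulting regret in mean squared error. Related work includes van der Laan (2008), Kato et al. (2020) and Cook et al. (2024). Li et al. (2024) and Li and Simchi-Levi (2026) give rates of convergence to the efficiency bound, together with lower bounds.

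## 1.2 Inference after Adaptive Experimental Design

Kato (2020) identifies dependence as the main obstacle. His martingale argument covers two types of estimator, and in his Section 3.3 he sets aside the estimator of Hirano et al. (2003) because it lacks the required martingale structure. Most later work also treats one class of estimators at a time, for example by reweighting (Hadad et al., 2021) or by pooling batches (Li and Owen, 2024).

The closest earlier work is Neel and Roth (2018). Following Nie et al. (2018), they randomize the allocation rule, and they show that differential privacy permits corrected $p$-values for arbitrary tests. This gives a sufficient condition for general inference. We ask for the smallest cost over all designs. We include designs that withhold subjects, because discarding a pilot is the usual way to obtain i.i.d. data after learning.

## 1.3 Adaptive Experimental Design with Nearly I.I.D. Data

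Our constructions and lower bounds draw on several lines of research.

**Stable Learning:** An output that is nearly independent of its input sample is studied under the name *perfect generalization* (Cummings et al., 2016), which is closely related to replicability (Bun et al., 2023). The first of our three rates is the one suggested by the cost of replicable mean estimation (Hopkins et al., 2024), and our noise addition belongs to this tradition. Tian and Taylor (2018) use logistic noise for selective inference.

**Data Fission and Sample Amplification:** Rasines and Young (2023) and Leiner et al. (2021) obtain independence by adding noise to one copy of the data and subtracting it from another. We cannot alter records, so we produce the opposite shift by deletion. The remaining error has the square-root dependence on dimension found in sample amplification (Axelrod et al., 2020).

**Lower Bounds:** Our first lower bound is a finite-difference version of the fingerprinting argument (Bun et al., 2017; Cai et al., 2023). Our second combines a second-moment calculation from minimax testing (Ingster and Suslina, 2003) with an approximate log-convexity property of the withheld subjects' likelihood.

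## 1.4 Our Contributions

- We determine the minimax trade-off among the efficiency of the allocation, the distance from i.i.d. sampling and the number of withheld subjects, with no logarithmic gap (Theorem 5.3.1). To our knowledge, this is the first such characterization.
- We introduce a withholding rule that cancels the dependence caused by adaptation to first order. When withheld subjects are charged for, it beats both noise addition and pilot discarding by a polynomial factor exactly when $m/4<\alpha<m$ (Corollary 5.3.1).
- We show that asymptotically optimal allocation and asymptotically i.i.d. data are compatible without smoothness and without withholding anyone (Theorem 5.2.1).
- We determine the minimax value of Kato's regret when all RCT tests must remain approximately valid. Any faster rate makes some test fail completely (Theorem 5.3.2).

## 1.5 Organization of this Paper

Chapter 2 defines the problem. Chapter 3 gives two lemmas on learning from a sample while leaving it nearly i.i.d. Chapter 4 turns them into algorithms, and Chapter 5 proves the upper and lower bounds. Proofs are collected at the end of each chapter.

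# Chapter 2. Problem Formulation

Subjects $(X_t,Y_t(1),Y_t(0))$, $t=1,2,\dots$, are i.i.d. with law $P$, where $X_t\in[0,1]^m$ and $|Y_t(d)|\le1$. A subject who receives treatment $D_t\in\{0,1\}$ yields the *record* $O_t=(X_t,D_t,Y_t)$ with $Y_t=Y_t(D_t)$. Write

$$\mu_d(x)=\mathbb E[Y(d)\mid X=x],\qquad \nu_d(x)=\mathbb E[Y^2(d)\mid X=x].$$

An *allocation* is a measurable function $\pi:[0,1]^m\to[0,1]$, viewed as an element of $L^2$. Let $P_\pi$ be the law of a record when treatment 1 is assigned with probability $\pi(X)$. An RCT with allocation $\pi$ has law $P_\pi^T$.

## 2.1 Parameter of Interest and Optimal Allocation

The parameter is $\theta=\mathbb E[Y(1)-Y(0)]$. We measure an allocation by

$$V(\pi)=\mathbb E\left[\frac{v_1(X)}{\pi(X)}+\frac{v_0(X)}{1-\pi(X)}\right]+c_P .$$

Our results hold for each of the two criteria in Kato (2020).

- *IPW criterion:* $v_d=\nu_d$ and $c_P=-\theta^2$. Then $V(\pi)/T$ is the variance under $P_\pi^T$ of
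$$\hat\theta^{\mathrm{IPW}}(\pi)=\frac1T\sum_{t=1}^T\left(\frac{D_tY_t}{\pi(X_t)}-\frac{(1-D_t)Y_t}{1-\pi(X_t)}\right).\tag{2.1}$$
- *Efficiency bound:* $v_d=\nu_d-\mu_d^2$ and $c_P=\mathrm{Var}(\mu_1(X)-\mu_0(X))$.

The minimizer is $\pi^*=\sqrt{v_1}/(\sqrt{v_1}+\sqrt{v_0})$. Direct calculation gives the *excess variance*

$$r(\pi):=V(\pi)-V(\pi^*)=\mathbb E\left[(\sqrt{v_1}+\sqrt{v_0})^2\,\frac{(\pi-\pi^*)^2}{\pi(1-\pi)}\right].\tag{2.2}$$

Fix $0<\underline c\le1\le\overline c$, $0<\underline v\le1/4$ and $\alpha,L>0$.

**Assumption 2.1.1.** The covariate has a density with values in $[\underline c,\overline c]$, and $v_0,v_1\ge\underline v$.

**Assumption 2.1.2.** The functions $\mu_d,\nu_d$ have derivatives of order $\lceil\alpha\rceil-1$, which are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

Let $\mathcal P$ be the class satisfying the first assumption and $\mathcal P_\alpha$ the class satisfying both. Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ depend only on $m,\alpha,L,\underline c,\overline c,\underline v$.

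## 2.2 Data Generating Process

An *experiment* assigns treatment 1 to subject $t$ with probability $\pi_t(X_t)$. The allocation $\pi_t$ may depend on all earlier records and on a random seed. Enrollment ends at a stopping time $\tau\ge T$.

The experiment then reports an allocation $\hat\pi$ and a list $\boldsymbol O=(\boldsymbol X,\boldsymbol D,\boldsymbol Y)$ of the unaltered records of $T$ distinct subjects. The allocation, the selection and the order of the list may depend on everything observed. Enrollment times are not reported. The other $N=\tau-T$ subjects are *withheld*.

**Definition 2.2.1.** The *defect* of an experiment at $P$ is

$$\mathrm{TV}\big(\mathcal L(\hat\pi,\boldsymbol O),\ \mathcal L(\hat\pi)\otimes P_{\hat\pi}^T\big),$$

where $\mathcal L$ denotes a law. Under the second law, $\hat\pi$ is drawn first and a fresh RCT is run with it.

A defect of $\delta$ changes the probability of any event by at most $\delta$. This includes coverage and rejection events of methods that treat $\hat\pi$ as a known propensity score. Our main object is

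$$R^*(T,B,\delta)=\inf\ \sup_{P\in\mathcal P_\alpha}\mathbb E\,r(\hat\pi),$$

where the infimum is over experiments with defect at most $\delta$ and $\mathbb EN\le B$ at every $P\in\mathcal P_\alpha$.

We also use a weaker requirement that does not involve $\hat\pi$.

**Definition 2.2.2.** An experiment is *$\delta$-safe* at $P$ if every test $\varphi$ with values in $[0,1]$ satisfies $\mathbb E\varphi(\boldsymbol O)\le\sup_\pi P_\pi^T\varphi+\delta$.

Let $\boldsymbol O'$ be obtained from $\boldsymbol O$ by redrawing each outcome independently from its law under $P$ given its covariate and treatment.

**Lemma 2.2.1.**

1. An experiment with defect at most $\delta$ is $\delta$-safe.
2. If $\mathcal L(\hat\pi,\boldsymbol O)$ is within $\delta/2$ of $Q(d\pi)\otimes P_\pi^T$ for some law $Q$, the defect is at most $\delta$.
3. A $\delta$-safe experiment satisfies $\mathrm{TV}(\mathcal L(\boldsymbol O),\mathcal L(\boldsymbol O'))\le2\delta$.

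## 2.3 Proofs

*Proof of Lemma 2.2.1.* The first claim is immediate. The second follows from $\mathrm{TV}(\mathcal L(\hat\pi),Q)\le\delta/2$ and the triangle inequality.

For the third, fix a set $A$. Let $q(\boldsymbol X,\boldsymbol D)$ be the conditional probability that $\boldsymbol O'\in A$. The test $\varphi=(1+I[\boldsymbol O\in A]-q)/2$ has mean $1/2$ under every $P_\pi^T$. Hence $\mathbb P(\boldsymbol O\in A)-\mathbb P(\boldsymbol O'\in A)=2\mathbb E\varphi-1\le2\delta$. □

# Chapter 3. Learning from Samples without Creating Dependency

Let $F$ be any probability law and $\phi$ a vector-valued function with $\|\phi\|_1\le1$. We write $F\phi$ for its mean and $\|\cdot\|$ for the Euclidean norm.

Let $\xi$ have the same dimension as $\phi$, with independent standard logistic coordinates. Their density is $e^{-\rho}$, where $\rho'(x)=\tanh(x/2)$ and $0\le\rho''\le1/2$. We apply $\rho'$ coordinatewise. For a sample $\boldsymbol Z=(Z_1,\dots,Z_T)$ and $\lambda>0$, define

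$$U=\sum_{i=1}^T\phi(Z_i)+\xi/\lambda,\qquad U^\circ=T\,F\phi+\xi/\lambda .$$

## 3.1 Noise Addition

**Lemma 3.1.1.** If $\boldsymbol Z\sim F^T$ independently of $\xi$, then

$$\mathrm{TV}\big(\mathcal L(U,\boldsymbol Z),\mathcal L(U^\circ)\otimes F^T\big)\le\frac\lambda2\sqrt{T\,F\|\phi\|^2}.$$

## 3.2 Cancellation of Two Selection Biases

A Gaussian example shows how to do better. If $\xi,Z$ are independent standard normal variables, then $\xi+\eta Z$ has covariance $\eta$ with $Z$. If instead $Z\mid\xi\sim\mathcal N(-\eta\xi,1)$, the covariance is $\eta^3$ and the variance of $Z$ is $1+\eta^2$. No first-order distortion remains.

For an unknown $F$, we produce the corresponding shift with the tilted law

$$F_\xi(dz)\propto\exp\big(-\lambda\langle\rho'(\xi),\phi(z)\rangle\big)F(dz).$$

It can be sampled by rejecting a fraction at most $2\lambda$ of draws from $F$.

**Lemma 3.2.1.** Let $\lambda\le1/2$ and $q=\max_jF|\phi_j|$. If $\boldsymbol Z\mid\xi\sim F_\xi^T$, then, for an absolute constant $C$,

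$$\mathrm{TV}\big(\mathcal L(U,\boldsymbol Z),\mathcal L(U^\circ)\otimes F^T\big)\le C\lambda^2\big(T\sqrt q+\sqrt T\big),\qquad \|F_\xi\phi-F\phi\|^2\le C\lambda^2q .$$

The comparison is with the original law $F^T$, although the sample was drawn from a tilted law.

## 3.3 Proofs

Put $S=\sum_i(\phi(Z_i)-F\phi)$. For $\eta\in[0,\lambda]$, carry out the construction with $\eta$ in place of $\lambda$. Let $p_\eta$ be the density of $(\zeta,\boldsymbol Z)$, where $\zeta=\xi+\eta S$, with respect to Lebesgue measure times $F^T$.

At $\eta=\lambda$ we have $\zeta=\lambda(U-TF\phi)$. The distance in each lemma is therefore $\mathrm{TV}(p_\lambda,p_0)$, which we bound by Proposition A.1.

### 3.3.1 Proof of Lemma 3.1.1

*Proof.* Here $\log p_\eta=-\sum_j\rho(\zeta_j-\eta S_j)$, so $\partial_\eta\log p_\eta=\langle\rho'(\xi),S\rangle$. The variables $\rho'(\xi_j)$ are independent, centered, bounded by one and independent of $S$. The second moment of the derivative is thus at most $\mathbb E\|S\|^2\le TF\|\phi\|^2$. □

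### 3.3.2 Proof of Lemma 3.2.1

*Proof.* Let $q_j=F|\phi_j|$, so that $\sum_jq_j^2\le q\le1$. Every tilt $e^{-\langle t,\phi\rangle}F$ with $\|t\|_\infty\le1/2$ has, after normalization, density at most $e$ with respect to $F$. Since $\|\phi\|_1\le1$, the covariance matrix $\Sigma$ of $\phi$ under such a tilt satisfies

$$\sum_l|\Sigma_{jl}|\le2e\,q_j,\qquad\|\Sigma\|_{\mathrm F}^2\le Cq,\qquad\|\Sigma\|_{\mathrm{op}}\le Cq .$$

The derivative in $t$ of the tilted mean of $\phi$ is $-\Sigma$. Hence $b(\xi)=\mathbb E_\eta[S\mid\xi]$ satisfies

$$|b_j|\le2e\,\eta Tq_j,\qquad\|b\|^2\le C\eta^2T^2q,\qquad\partial_lb_j=-\eta T\,\Sigma_{jl}\,\rho''(\xi_l),\tag{3.1}$$

with $\Sigma$ now evaluated at $t=\eta\rho'(\xi)$. This proves the second claim. For the first we may assume $\lambda^2Tq\le1$, since the bound is trivial otherwise.

With $\xi=\zeta-\eta S$ and $t=\eta\rho'(\xi)$,

$$\log p_\eta=-\sum_j\rho(\xi_j)-\langle t,S\rangle-T\log F e^{-\langle t,\phi-F\phi\rangle}.$$

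Let $A=\mathrm{diag}(\rho''(\xi_j))$ and $\tilde S=S-b$. At fixed $(\zeta,\boldsymbol Z)$ we have $\partial_\eta t=\rho'(\xi)-\eta AS$. Therefore

$$
\begin{aligned}
\partial_\eta\log p_\eta
&=\langle\rho'(\xi),S\rangle-\langle\rho'(\xi)-\eta AS,\ S-b\rangle\\
&=\eta\big(\tilde S^\top A\tilde S-T\,\mathrm{tr}A\Sigma\big)+\eta\,b^\top A\tilde S+\sum_j\big(\rho'(\xi_j)b_j-\partial_jb_j\big),
\end{aligned}
$$

where we used (3.1). The term $\langle\rho'(\xi),S\rangle$ of the previous proof has cancelled.

Given $\xi$, the vector $\tilde S$ is a sum of $T$ centered i.i.d. vectors of norm at most 2 with covariance $\Sigma$. The three terms have second moments bounded as follows.

- The first is at most $\eta^2(4T+T^2\,\mathbb E\|\Sigma\|_{\mathrm F}^2)\le C\eta^2(T+T^2q)$, by Proposition A.2.
- The second is at most $\eta^2T\,\mathbb E[\|b\|^2\|\Sigma\|_{\mathrm{op}}]\le C\eta^4T^3q^2\le C\eta^2T^2q$.
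- The third is at most $\mathbb E\|b\|^2+\mathbb E\|\nabla b\|_{\mathrm F}^2\le C\eta^2T^2q$, by Proposition A.3.

Thus $\mathbb E_\eta|\partial_\eta\log p_\eta|\le C\eta(T\sqrt q+\sqrt T)$. Integration over $[0,\lambda]$ completes the proof. □

# Chapter 4. Algorithms for Adaptive Randomization with Nearly I.I.D. Data

## 4.1 Estimation of the Optimal Allocation

Set $\varepsilon=\sqrt{\underline v}/(1+\sqrt{\underline v})$, so that $\pi^*\in[\varepsilon,1-\varepsilon]$. Partition $[0,1]^m$ into $K=k^m$ equal cubes. Let the vector $\psi$ be an orthonormal basis in $L^2[0,1]^m$ of the polynomials of degree at most $\lceil\alpha\rceil-1$. Let $\psi_j$ be $\psi$ composed with the affine map from cube $j$ onto $[0,1]^m$, extended by zero.

For a record collected with an allocation $\pi\in[\varepsilon,1-\varepsilon]$, let $\kappa\phi(O)$ list the entries of

$$\psi_j(X)\psi_j(X)^\top,\qquad\psi_j(X)\frac{DY^p}{\pi(X)},\qquad\psi_j(X)\frac{(1-D)Y^p}{1-\pi(X)}\qquad(j\le K,\ p=1,2).$$

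Only one cube contributes, so a constant $\kappa$ ensures $\|\phi\|_1\le1$. The vector $\phi$ has at most $CK$ coordinates, and its mean $\bar\phi$ does not depend on $\pi$.

Given an estimate $\hat\phi$ of $\bar\phi$, define an allocation $\Pi_k(\hat\phi)$ as follows.

1. Read the matrix blocks $\hat\Gamma_j$ and vector blocks $\hat b_{jdp}$ from $\kappa K\hat\phi$.
2. Project $\hat\Gamma_j$, in Frobenius norm, onto the symmetric matrices with all eigenvalues at least $\underline c$.
3. Estimate $\mu_d$ and $\nu_d$ by $\sum_j\psi_j^\top\hat\Gamma_j^{-1}\hat b_{jdp}$ with $p=1$ and $p=2$, respectively.
4. Clip $\hat\mu_d$ to $[-1,1]$, form $\hat v_d$, and clip it to $[\underline v,1]$.
5. Set $\Pi_k(\hat\phi)=\sqrt{\hat v_1}/(\sqrt{\hat v_1}+\sqrt{\hat v_0})$. This lies in $[\varepsilon,1-\varepsilon]$.

## 4.2 Three Algorithms

Each algorithm fills $T$ numbered slots with records and reports them in slot order. The first uses random stage sizes, because fixed sizes would give a stratified sample rather than an i.i.d. one.

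**Algorithm 1 (noise addition; $0<\delta\le1$).**

*Initialization:* Let $\bar s=\lceil\log_2T\rceil$. For $0\le s\le\bar s$, let $w_s=2^s/(2^{\bar s+1}-1)$ and $n_s=Tw_s$. Independently give each slot the label $s$ with probability $w_s$. Set $\pi^{(0)}=1/2$ and, for $s<\bar s$,

$$\delta_s=\frac{\delta}{2(\bar s-s)^2},\qquad\lambda_s=\frac{\delta_s}{\sqrt{n_s}},\qquad k_s=\Big\lceil(n_s\delta_s^2)^{\frac1{2\alpha+2m}}\Big\rceil .$$

*For $s=0,\dots,\bar s$:*

1. Fill the slots labeled $s$ with new subjects, using $\pi^{(s)}$.
2. If $s<\bar s$, let $U_s$ be the sum of their vectors $\phi$ at resolution $k_s$, plus $\xi_s/\lambda_s$ with fresh logistic noise $\xi_s$. Set $\pi^{(s+1)}=\Pi_{k_s}(U_s/n_s)$.

*Report* $\hat\pi=\sum_sw_s\pi^{(s)}$ and all the records.

**Algorithm 2 (cancellation; $B\ge1$ and $1/T\le\delta\le1$).**

*Initialization:* Draw $\xi$. With a sufficiently small constant $c_1$, set

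$$k=\Big\lceil\min\big\{B^{\frac1{\alpha+m}},\ (T\delta)^{\frac2{4\alpha+3m}}\big\}\Big\rceil,\qquad\lambda=\min\Big\{\frac B{4T},\ c_1\Big(\frac{\delta\sqrt K}T\Big)^{1/2}\Big\}.$$

1. Generate a candidate $Z$. With probability $\varepsilon$, it is the record of a new subject assigned with allocation $1/2$. Otherwise it is a blank, which uses no subject and has $\phi(Z)=0$.
2. Put $Z$ in the next slot with probability $\exp(-\lambda-\lambda\langle\rho'(\xi),\phi(Z)\rangle)$, and reject it otherwise. Repeat Steps 1 and 2 until the slots hold $Z_1,\dots,Z_T$.
3. Let $U=\sum_i\phi(Z_i)+\xi/\lambda$ and $\hat\pi=\Pi_k(U/(\varepsilon T))$.
4. Replace each blank by the record of a new subject assigned with allocation $(\hat\pi-\varepsilon/2)/(1-\varepsilon)$, which lies in $(0,1)$.

*Report* $\hat\pi$ and the records in the slots.

**Algorithm 3 (discarded pilot; $B\ge1$).** Assign $\lfloor B\rfloor$ subjects with allocation $1/2$. Let $\hat\phi$ be their average of $\phi$ at resolution $k=\lceil B^{1/(2\alpha+m)}\rceil$. Withhold them, and report a new RCT of size $T$ with $\hat\pi=\Pi_k(\hat\phi)$.

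# Chapter 5. Theoretical Analysis

## 5.1 Convergence of the Estimated Allocation

Let $\mathcal A_k$ be the sum of the squared $L^2(P_X)$ distances from $\mu_0,\mu_1,\nu_0,\nu_1$ to the piecewise polynomials of Section 4.1. For each $P\in\mathcal P$ we have $\mathcal A_k\to0$, because continuous functions are dense in $L^2$. On $\mathcal P_\alpha$, Taylor's theorem gives $\mathcal A_k\le Ck^{-2\alpha}$.

**Lemma 5.1.1.** For every $P\in\mathcal P$ and every $\hat\phi$,

$$r(\Pi_k(\hat\phi))+\sum_d\|\hat\mu_d-\mu_d\|_{L^2(P_X)}^2\le C\min\big\{1,\ \mathcal A_k+K\|\hat\phi-\bar\phi\|^2\big\}.$$

## 5.2 Analysis for Infinite Samples

**Theorem 5.2.1.** Let $P\in\mathcal P$, $\delta_T\to0$ and $\delta_T\sqrt T\to\infty$. Algorithm 1, run with $\delta=\delta_T$ and any fixed $\alpha$, withholds nobody, has defect at most $\delta_T$, and satisfies $\mathbb E\,r(\hat\pi)\to0$. In particular, under the IPW criterion,

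$$\sqrt T\big(\hat\theta^{\mathrm{IPW}}(\hat\pi)-\theta\big)\xrightarrow{d}\mathcal N(0,V(\pi^*)).$$

## 5.3 Analysis for Finite Samples

The following is our main result.

**Theorem 5.3.1.** For all $T\ge1$, $B\ge0$ and $0\le\delta\le1/100$,

$$R^*(T,B,\delta)\asymp\min\{R_1,R_2,R_3\},$$

where

$$R_1=(1+T\delta^2)^{-\frac\alpha{\alpha+m}},\qquad R_2=(1+B)^{-\frac{2\alpha}{\alpha+m}}+(1+T\delta)^{-\frac{4\alpha}{4\alpha+3m}},\qquad R_3=(1+B)^{-\frac{2\alpha}{2\alpha+m}}.$$

Algorithm $i$ attains $R_i$ throughout its stated parameter range.

At $\delta=0$, the theorem says that discarding a pilot is rate-optimal among all ways of producing exactly i.i.d. data. For positive $\delta$, we can compare the algorithms by charging $B/T$ for the additional enrollment.

**Corollary 5.3.1.** For fixed $\delta\in(0,1/100]$, the quantity $\inf_{B\ge0}\{R^*(T,B,\delta)+B/T\}$ has the following order, with constants that may depend on $\delta$.

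| Smoothness | Order | Attained by |
|---|---|---|
| $\alpha\le m/4$ | $T^{-2\alpha/(4\alpha+m)}$ | Algorithm 3 |
| $m/4\le\alpha\le m/2$ | $T^{-4\alpha/(4\alpha+3m)}$ | Algorithm 2 |
| $m/2\le\alpha\le m$ | $T^{-2\alpha/(3\alpha+m)}$ | Algorithm 2 |
| $\alpha\ge m$ | $T^{-\alpha/(\alpha+m)}$ | Algorithm 1 |

For example, with two covariates and Lipschitz moments, noise addition and pilot discarding both give $T^{-1/3}$, whereas cancellation gives $T^{-2/5}$.

**Regret Analysis:** For an experiment with $\tau=T$, define

$$\bar r=\frac1T\sum_{t=1}^T\mathbb E\,r(\pi_t).$$

Consider (2.1) with $\pi_t$ in the $t$-th summand. Its centered summands are martingale differences, so under the IPW criterion its mean squared error is exactly $(V(\pi^*)+\bar r)/T$. Thus $\bar r/T$ is the regret of Kato (2020, Section 5.3).

**Theorem 5.3.2.** Fix $\delta_0<1$. For all sufficiently large $T$ and all $0\le\delta\le\delta_0$,

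$$\inf\ \sup_{P\in\mathcal P_\alpha}\bar r\asymp(1+T\delta^2)^{-\frac\alpha{\alpha+m}},$$

where the infimum is over experiments with $\tau=T$ that are $\delta$-safe on $\mathcal P_\alpha$. The constants may depend on $\delta_0$.

Consequently, suppose that a sequence of experiments with $\tau=T$ has $\sup_{\mathcal P_\alpha}\bar r=o(T^{-\alpha/(\alpha+m)})$. Then there are laws $P^{(T)}\in\mathcal P_\alpha$ and tests $\varphi_T$ such that

$$\sup_\pi\,(P^{(T)}_\pi)^T\varphi_T\to0\qquad\text{and}\qquad\mathbb E_{P^{(T)}}\varphi_T(\boldsymbol O)\to1 .$$

**Remark 1.** Without noise and with $k_s=\lceil n_s^{1/(2\alpha+m)}\rceil$, Algorithm 1 is an ordinary plug-in design. The calculation in Section 5.4.2 then gives $\bar r\le CT^{-2\alpha/(2\alpha+m)}$, so this design is subject to the failure just described. The tests concern the whole outcome law, and particular estimators of $\theta$ may still be asymptotically normal.

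**Remark 2.** Under the efficiency-bound criterion, the sequential doubly robust estimator has normalized excess mean squared error

$$\bar r+\frac1T\sum_t\mathbb E\left[\pi_t(1-\pi_t)\Big(\frac{\hat\mu_{1,t}-\mu_1}{\pi_t}+\frac{\hat\mu_{0,t}-\mu_0}{1-\pi_t}\Big)^2\right],$$

where $\hat\mu_{d,t}$ is fitted to past data. Lemma 5.1.1 controls both terms for Algorithm 1. Hence Theorem 5.3.2 also gives the minimax rate for this estimator.

## 5.4 Proofs

### 5.4.1 Proof of Lemma 5.1.1

*Proof.* Let $\Gamma_j,b_{jdp}$ be the blocks of $\kappa K\bar\phi$. The eigenvalues of $\Gamma_j$ lie in $[\underline c,\overline c]$ and $\|b_{jdp}\|\le C$. The function $\sum_j\psi_j^\top\Gamma_j^{-1}b_{jdp}$ is the $L^2(P_X)$ projection of the corresponding conditional moment onto the piecewise polynomials.

Projecting $\hat\Gamma_j$ does not increase its distance from $\Gamma_j$, and after projection

$$\|\hat\Gamma_j^{-1}\hat b_{jdp}-\Gamma_j^{-1}b_{jdp}\|\le C\big(\|\hat b_{jdp}-b_{jdp}\|+\|\hat\Gamma_j-\Gamma_j\|_{\mathrm F}\big).$$

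Each cube has probability at most $\overline c/K$. The squared $L^2$ errors of the moment estimates are therefore at most $C(\mathcal A_k+K\|\hat\phi-\bar\phi\|^2)$. Clipping does not increase errors, and the remaining operations are Lipschitz on the clipped ranges. Now use (2.2). □

### 5.4.2 Proofs of the Upper Bounds and Theorem 5.2.1

Outside the parameter range of Algorithm $i$, the rate $R_i$ is bounded below by a positive constant, and the RCT with allocation $1/2$ attains it. We may therefore work within those ranges.

**Defect of Algorithm 1:** Replace $U_0,U_1,\dots$, one at a time and in this order, by $U_s^\circ=n_s\bar\phi+\xi_s/\lambda_s$, with $\bar\phi$ at resolution $k_s$. These replacements are independent of the labels and subjects.

Given $U_0^\circ,\dots,U_{s-1}^\circ$, the slots after stage $s$ are i.i.d. Here a slot consists of its label and, if filled, its record. Apply Lemma 3.1.1 to the function $I[\text{label}=s]\phi$. Replacing $U_s$ changes the joint law by at most $\lambda_s\sqrt{n_s}/2=\delta_s/2$. The later stages apply the same Markov kernel to both laws and cannot increase this distance.

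The total change is at most $\delta/2$. After all replacements, the records given $\hat\pi$ are i.i.d. with law $\sum_sw_sP_{\pi^{(s)}}=P_{\hat\pi}$. By Lemma 2.2.1, the defect is at most $\delta$.

**Accuracy of Algorithm 1:** Let $N_s\sim\mathrm{Bin}(T,w_s)$ be the size of stage $s$. Given the labels and earlier stages, its vectors $\phi$ are i.i.d. with mean $\bar\phi$. With $K_s=k_s^m$ and $x_s=n_s\delta_s^2$,

$$\mathbb E\Big\|\frac{U_s}{n_s}-\bar\phi\Big\|^2\le\frac{\mathbb EN_s+\mathrm{Var}N_s}{n_s^2}+\frac{CK_s}{\lambda_s^2n_s^2}\le\frac{CK_s}{x_s}.$$

Lemma 5.1.1 gives

$$\mathbb E\,r(\pi^{(s+1)})\le C\min\{1,\ \mathcal A_{k_s}+K_s^2/x_s\}.\tag{5.1}$$

By convexity, $\mathbb E\,r(\hat\pi)\le\sum_sw_s\mathbb E\,r(\pi^{(s)})$. Given the stages before $s$, the mean of $N_s$ is at most $Tw_s/w_{\bar s}\le2Tw_s$. Hence also $\bar r\le2\sum_sw_s\mathbb E\,r(\pi^{(s)})$.

Write $i=\bar s-s$. Then $w_s\asymp2^{-i}$ and $x_s\asymp T\delta^2\,2^{-i}i^{-4}$. On $\mathcal P_\alpha$, the right side of (5.1) is at most $Cx_s^{-\alpha/(\alpha+m)}$. Therefore

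$$\mathbb E\,r(\hat\pi)+\bar r\le\frac CT+C(T\delta^2)^{-\frac\alpha{\alpha+m}}\sum_{i\ge1}2^{-i}(2^ii^4)^{\frac\alpha{\alpha+m}}.$$

The series converges. The left side is also bounded by a constant, so it is at most $CR_1$.

**Proof of Theorem 5.2.1:** For each fixed $i$ we have $x_s\to\infty$, so (5.1) tends to zero. Dominated convergence over $i$ gives $\mathbb E\,r(\hat\pi)\to0$.

Under $\mathcal L(\hat\pi)\otimes P_{\hat\pi}^T$, the summands of $\hat\theta^{\mathrm{IPW}}(\hat\pi)$ are conditionally i.i.d. and bounded by $1/\varepsilon$. They have mean $\theta$ and variance $V(\hat\pi)$, which tends to $V(\pi^*)$ in probability. Lindeberg's theorem applies conditionally. The limit transfers to the actual experiment because $\delta_T\to0$.

**Algorithm 2:** We have $K\le2^mT$, so $\lambda\le1/2$ for small $c_1$. The acceptance probability lies in $[e^{-2\lambda},1]$, which gives

$$\mathbb EN\le T(e^{2\lambda}-1)\le4\lambda T\le B .$$

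Let $F$ be the law of a candidate. Then $F\phi=\varepsilon\bar\phi$ and $q\le\overline c/K$. Given $\xi$, the accepted candidates have law $F_\xi^T$. By Lemma 3.2.1, the law of $(U,\boldsymbol Z)$ is within $C\lambda^2T/\sqrt K\le\delta/2$ of $\mathcal L(U^\circ)\otimes F^T$, again for small $c_1$.

Under this product law, Step 4 produces records that are i.i.d. given $\hat\pi$, with allocation

$$\varepsilon\cdot\frac12+(1-\varepsilon)\frac{\hat\pi-\varepsilon/2}{1-\varepsilon}=\hat\pi .$$

The defect is thus at most $\delta$.

Sampling error, the tilt and the noise contribute the three terms in

$$\mathbb E\Big\|\frac U{\varepsilon T}-\bar\phi\Big\|^2\le C\Big(\frac1T+\frac{\lambda^2}K+\frac K{\lambda^2T^2}\Big).$$

Lemma 5.1.1 and the choices of $\lambda$ and $k$ yield

$$\mathbb E\,r(\hat\pi)\le C\Big(k^{-2\alpha}+\frac{K^2}{B^2}+\frac{K^{3/2}}{T\delta}\Big)\le Ck^{-2\alpha}\le CR_2 .$$

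**Algorithm 3:** The defect is zero, and Lemma 5.1.1 gives $\mathbb E\,r(\hat\pi)\le C(k^{-2\alpha}+K/B)\le CR_3$. □

### 5.4.3 Preparation for the Lower Bounds

**A Family of Distributions:** Take $K=k^m\ge4$ cubes. Let $\chi^1,\chi^2$ be smooth functions with values in $[0,1]$ and disjoint compact supports in $(0,1)^m$. Choose them equal to one on $[1/8,3/8]^m$ and $[5/8,7/8]^m$, respectively. Let $\chi_j^i$ and $E_j^i$ be the copies of these functions and sets in cube $j$.

For $u\in\mathbb C^K$ with all $|u_j|\le1$, put

$$h_u=a\sum_j\big(\mathrm{Re}(u_j)\chi_j^1+\mathrm{Im}(u_j)\chi_j^2\big),\qquad a=c_0k^{-\alpha}.$$

Under $P_u$, the covariate is uniform and $|Y(0)|=1$. Given $X$, the value $|Y(1)|$ is $1$ with probability $(1+h_u(X))/2$ and is $1/2$ otherwise. Both outcomes have independent fair signs.

Thus $\mu_d=0$, $v_0=1$ and $v_1=(5+3h_u)/8$ under either criterion. For a small constant $c_0\le1/4$, every $P_u$ belongs to $\mathcal P_\alpha$. We call $\{u:|u_j|=1\text{ for all }j\}$ the *torus*.

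**Two Cases:** We treat two comparisons together. Each specifies a variable $W$ and an *ideal law* for $(W,\boldsymbol O)$.

- Case I: $W=\hat\pi$, and the ideal law is the second law in Definition 2.2.1.
- Case II: $\tau=T$, $W=(\boldsymbol X,\boldsymbol D)$, and the ideal law is that of $(W,\boldsymbol O')$.

In both cases, $W$ has the same marginal under the actual and ideal laws. Let $\delta'$ be the supremum over $u$ of the total variation distance between these laws. Assume $\mathbb E_uN\le B$ for all $u$.

**Likelihoods:** Let $z_t=1$ if $|Y_t|=1$, and $z_t=-1$ otherwise. The likelihood ratio of the stopped history under $P_u$ against $P_0$ is

$$\prod_{t\le\tau}\big(1+D_tz_th_u(X_t)\big)=\ell_u\Lambda_u,$$

where $\ell_u$ is the product over reported subjects and $\Lambda_u$ is the product over withheld subjects.

Let $\mathbb Q$ be the ideal law at $u=0$, and $\mathbb Q_w$ its conditional law given $W=w$. Let $g$ be the density of the $\mathbb Q$-absolutely continuous part of the actual law at $u=0$. Using fixed regular conditional laws, define

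$$f_u=\mathbb E_0[\ell_u\Lambda_u\mid W],\qquad G_u=g\,\mathbb E_0[\Lambda_u\mid W,\boldsymbol O],\qquad H_u=g\,\mathbb E_0[N\Lambda_u\mid W,\boldsymbol O].$$

At $u$, the ideal law has density $f_u\ell_u$, and the absolutely continuous part of the actual law has density $G_u\ell_u$. Consequently $\int f_u\,d\mathbb Q=\int\ell_u\,d\mathbb Q_w=1$, and

$$\int|G_u-f_u|\,\ell_u\,d\mathbb Q\le2\delta',\qquad\int H_u\ell_u\,d\mathbb Q\le B.\tag{5.2}$$

We also use the following identity for a fair sign $z$:

$$\mathbb E\frac{(1+zh')(1+zh'')}{1+zh}=1+\frac{(h'-h)(h''-h)}{1-h^2}.\tag{5.3}$$

**Reduction to Estimation:** On $E_j^1$ and $E_j^2$, the allocation $\pi^*$ equals $\Theta(a\,\mathrm{Re}\,u_j)$ and $\Theta(a\,\mathrm{Im}\,u_j)$, respectively, where

$$\Theta(h)=\frac{\sqrt{5+3h}}{\sqrt8+\sqrt{5+3h}}.$$

The derivative of $\Theta$ is bounded away from zero on $[-1,1]$. Estimate the value of $\pi^*$ on each such set $E$ by

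$$\frac1{|E|}\int_E\hat\pi\quad\text{in Case I},\qquad\frac1{T|E|}\sum_tD_tI[X_t\in E]\quad\text{in Case II}.$$

The second estimate differs from $(T|E|)^{-1}\sum_t\int_E\pi_t$ by a martingale average with variance at most $CK/T$.

Clip the estimates to $\Theta([-1,1])$, apply $a^{-1}\Theta^{-1}$, and project each resulting complex number onto the unit disc. This defines $\hat u=\hat u(W)$. Put

$$\gamma(u,W)=\frac1K\sum_j\mathrm{Re}\big(u_j\overline{\hat u_j}\big)\in[-1,1],\qquad\bar\gamma=\mathbb E\gamma(u,W),$$

where $u$ is uniform on the torus and $W$ is generated under $P_u$. The Cauchy–Schwarz inequality, Jensen's inequality and (2.2) give

$$a^2(1-\bar\gamma)^2\le\frac{a^2}K\sum_j\mathbb E|\hat u_j-u_j|^2\le
\begin{cases}C\sup_{\mathcal P_\alpha}\mathbb E\,r(\hat\pi)&\text{in Case I},\\ C\sup_{\mathcal P_\alpha}\bar r+CK/T&\text{in Case II}.\end{cases}\tag{5.4}$$

It remains to bound $\bar\gamma$ away from one. The next three lemmas do this.

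### 5.4.4 Three Lemmas for the Lower Bounds

For $0<\eta\le1/4$ and fixed $w$, map the torus to itself by

$$u'_j=u_j\exp\big(i\eta\,\mathrm{Im}(u_j\overline{\hat u_j})\big).$$

This moves each coordinate away from its estimate. The map is a diffeomorphism with Jacobian $J=\prod_j(1+\eta\,\mathrm{Re}(u_j\overline{\hat u_j}))$, and

$$\eta K(\gamma-\eta)\le\log J\le\eta K.\tag{5.5}$$

Since $\|h_{u'}-h_u\|_\infty\le a\eta$, identity (5.3) gives, in both cases,

$$\int\frac{\ell_{u'}^2}{\ell_u}\,d\mathbb Q_w\le e^{2Ta^2\eta^2}.\tag{5.6}$$

**Lemma 5.4.1.** In either case, if $\bar\gamma\ge0.9$ and $aB\le K/44$, then

$$\delta'\ge\frac1{60}\min\Big\{1,\frac K{2a\sqrt T}\Big\}.$$

*Proof.* Take $\eta=\min\{1/K,\ 1/(2a\sqrt T)\}$. Then $J\le e$. By (5.6), the $\chi^2$ divergence between the two conditional laws is at most one, so $\int\min(\ell_u,\ell_{u'})\,d\mathbb Q_w\ge1/2$.

Passing from $u$ to $u'$ multiplies each factor of $\Lambda_u$ by at least $1-2a\eta$. Hence $\Lambda_{u'}\ge(1-2a\eta N)\Lambda_u$ and $G_{u'}\ge G_u-2a\eta H_u$. It follows that

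$$f_u-f_{u'}\le|G_u-f_u|+2a\eta H_u+|G_{u'}-f_{u'}|.$$

The left side depends on the data only through $w$. Integrating against $\min(\ell_u,\ell_{u'})\,d\mathbb Q_w$ yields

$$f_u-f_{u'}\le2\int\Big(|G_u-f_u|\ell_u+2a\eta H_u\ell_u+|G_{u'}-f_{u'}|\ell_{u'}\Big)d\mathbb Q_w .$$

Multiply by $J$, and integrate over uniform $u$ and over $w$ under $\mathbb Q$. Change variables in the terms containing $u'$, and use $J\le e$ in the other two terms on the right. By (5.2),

$$\mathbb EJ-1\le4(e+1)\delta'+4e\,a\eta B\le15\delta'+\eta K/4 .$$

On the other hand, (5.5) gives $\mathbb EJ-1\ge\mathbb E\log J\ge\eta K/2$. Thus $\delta'\ge\eta K/60$. □

Withholding can change the slope of the log-likelihood by order $aB$, and Algorithm 2 exploits this. The next lemma uses the fact that it can add only order $a^2B$ to the concavity of the log-likelihood.

**Lemma 5.4.2.** In Case I, if $\bar\gamma\ge0.9$ and $a^2B\le K/1500$, then

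$$\delta'\ge\frac1{375}\min\Big\{4,\frac{K^{3/2}}{12Ta^2}\Big\}.$$

*Proof.* Choose $\omega\in(0,\pi/2]$ so that $\beta=\sin\omega$ satisfies

$$\beta^2=\min\Big\{\frac4K,\frac{\sqrt K}{12Ta^2}\Big\}.$$

Let $u$ be uniform on the torus and let $\sigma_1,\dots,\sigma_K$ be independent fair signs. Define

$$u_j^\pm=u_je^{\pm i\omega\sigma_j},\qquad u^\circ=\frac{u^++u^-}2=u\cos\omega .$$

Each of $u^+$ and $u^-$ is uniform and independent of $\sigma$, and $|u_j^\pm-u_j^\circ|=\beta$. Subscripts $+,-,\circ$ refer to these three parameters. In this proof, $\mathbb E$ averages over $(u,\sigma)$. We bound

$$\Delta=\mathbb E\int\frac{(f_+-f_-)^2}{f_++f_-}\,d\mathbb Q$$

from below and from above.

*Step 1: accuracy makes $\Delta$ large.* Consider $\Xi=\sum_j\sigma_j\mathrm{Im}(\hat u_j\overline{u_j})$. For either choice of sign,

$$\Xi=\cos\omega\sum_j\sigma_j\,\mathrm{Im}\big(\hat u_j\overline{u_j^\pm}\big)\pm\beta K\gamma(u^\pm,W).$$

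Since $\sigma$ is independent of $u^\pm$,

$$\mathbb E\int\Xi f_\pm\,d\mathbb Q=\pm\beta K\bar\gamma,\qquad\mathbb E\int\Xi^2f_\pm\,d\mathbb Q\le K+\beta^2K^2 .$$

The Cauchy–Schwarz inequality and $K\beta^2\le4$ give

$$\Delta\ge\frac{2\bar\gamma^2K\beta^2}{1+K\beta^2}\ge0.324\,K\beta^2.\tag{5.7}$$

*Step 2: the withheld likelihood is almost log-convex.* If a factor of $\Lambda_\circ$ equals $p$, then $p\ge3/4$, and the corresponding factors of $\Lambda_\pm$ are $p\pm x$ with $|x|\le a\beta$. Their geometric mean is at least $p(1-2a^2\beta^2)$. Thus $\sqrt{\Lambda_+\Lambda_-}\ge(1-2a^2\beta^2N)\Lambda_\circ$. By the conditional Cauchy–Schwarz inequality,

$$G_\circ\le\sqrt{G_+G_-}+2a^2\beta^2H_\circ .$$

For $x,y\ge0$, define

$$\Psi(x,y)=\frac{x+y}2-\frac{(x-y)^2}{4(x+y)},\qquad\Psi(0,0)=0 .$$

Then $\Psi(x,y)\ge\sqrt{xy}$, and both partial derivatives of $\Psi$ lie in $[1/4,5/4]$. Hence

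$$f_\circ-\Psi(f_+,f_-)\le|G_\circ-f_\circ|+2a^2\beta^2H_\circ+\frac54\sum_\pm|G_\pm-f_\pm|.\tag{5.8}$$

*Step 3: a common weight for the three parameters.* With the report held fixed, set $M_\pm=\mathbb E[\ell_\circ\mid u^\pm]/\ell_\pm$. We claim that, for every $(u,\sigma,w)$,

$$\int M_\pm\ell_\circ\,d\mathbb Q_w\le3/2.\tag{5.9}$$

By symmetry it suffices to treat $M_+$. We have $u_j^\circ-u_j^+=-u_j^+(\beta^2+i\sigma_j\beta\cos\omega)$. Let $\tilde u^\circ$ be given by this formula with the same $u^+$ and fresh signs $\tilde\sigma$. In Case I, $w$ is an allocation and the records are i.i.d. under $\mathbb Q_w$. By (5.3), the left side of (5.9) is

$$\mathbb E_{\tilde\sigma}\left(1+\int w\,\frac{(h_\circ-h_+)(h_{\tilde u^\circ}-h_+)}{1-h_+^2}\,dx\right)^T .$$

The expression in parentheses is positive. The integral has the form $\sum_j(x_j+\tilde\sigma_jy_j)$ with $|x_j|\le2a^2\beta^3/K$ and $|y_j|\le2a^2\beta^2/K$. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, we obtain the bound

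$$\exp\big(2Ta^2\beta^3+2T^2a^4\beta^4/K\big)\le e^{1/3+1/72}<3/2 .$$

This proves (5.9).

Now put $\Omega=\ell_\circ/(1+M_++M_-)$. Jensen's inequality and (5.9) give $\int\Omega\,d\mathbb Q_w\ge1/4$ for every $(u,\sigma,w)$. By construction,

$$\Omega\le\ell_\circ,\qquad\mathbb E[\Omega\mid u^\pm]\le\frac{\mathbb E[\ell_\circ\mid u^\pm]}{M_\pm}=\ell_\pm.\tag{5.10}$$

*Step 4: a small defect makes $\Delta$ small.* The left side of (5.8) depends on the data only through $w$. It is therefore at most four times the integral of the right side against $\Omega\,d\mathbb Q_w$.

Average this inequality over $(u,\sigma)$ and over $w$ under $\mathbb Q$. Each $f$ integrates to one, so the left side becomes $\Delta/4$. On the right, $|G_\pm-f_\pm|$ depends on $(u,\sigma)$ only through $u^\pm$. Hence (5.10) and (5.2) give

$$\Delta/4\le4\big(2\delta'+2a^2\beta^2B+5\delta'\big).$$

Thus $\Delta\le112\delta'+32a^2\beta^2B\le112\delta'+0.022K\beta^2$. Comparison with (5.7) gives $\delta'\ge K\beta^2/375$. □

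**Lemma 5.4.3.** In Case II, suppose that the experiment is $\delta$-safe at every $P_u$. For every $0<\eta\le1/4$,

$$1-\delta\le2(1-\bar\gamma)+2e^{-\eta K/4}+4\big(e^{2Ta^2\eta^2}-1\big).$$

*Proof.* Use the map $u\mapsto u'$ in (5.5), and consider the test $\varphi_u=I[\ell_{u'}<\ell_u/2]$. Under any RCT with population $P_u$, the ratio $\ell_{u'}/\ell_u$ has conditional mean one given $W$. By (5.6) and Chebyshev's inequality, the test has size at most $4(e^{2Ta^2\eta^2}-1)$.

Nobody is withheld, and outcomes take finitely many values, so the actual law has density $g\ell_u$. For uniform $u$, a change of variables gives

$$\mathbb E\Big[J\frac{\ell_{u'}}{\ell_u}\Big]=\iint J\,\ell_{u'}\,g\,du\,d\mathbb Q=1 .$$

On $\{\varphi_u=0,\ \gamma\ge1/2\}$, the variable in brackets is at least $e^{\eta K/4}/2$ by (5.5). This event thus has probability at most $2e^{-\eta K/4}$. Also $\mathbb P(\gamma<1/2)\le2(1-\bar\gamma)$.

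For some $u$, the actual rejection probability is therefore at least $1-2e^{-\eta K/4}-2(1-\bar\gamma)$. Definition 2.2.2 gives the claim. □

### 5.4.5 Proof of Theorem 5.3.1

*Proof.* The upper bounds were proved in Section 5.4.2. For the lower bound, take any feasible experiment and use Case I, so that $\delta'\le\delta\le1/100$. Let $C_1$ be a sufficiently large constant.

First let $k$ be the smallest integer with

$$k^{m+\alpha}\ge C_1\max\big\{1+B,\ \sqrt{1+T\delta^2}\big\}.$$

Then $K\ge4$, $aB\le K/44$, and the lower bound in Lemma 5.4.1 exceeds $\delta$. Hence $\bar\gamma<0.9$, and (5.4) gives

$$\sup_{\mathcal P_\alpha}\mathbb E\,r(\hat\pi)\ge ca^2\ge c\min\big\{R_1,\ (1+B)^{-\frac{2\alpha}{\alpha+m}}\big\}.\tag{5.11}$$

Next let $k$ be the smallest integer with

$$k^{m+2\alpha}\ge C_1(1+B)\qquad\text{and}\qquad k^{3m/2+2\alpha}\ge C_1(1+T\delta).$$

Then $K\ge4$ and $a^2B\le K/1500$. Since $4/375>1/100$, the lower bound in Lemma 5.4.2 exceeds $\delta$. Again $\bar\gamma<0.9$, so

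$$\sup_{\mathcal P_\alpha}\mathbb E\,r(\hat\pi)\ge c\min\big\{R_3,\ (1+T\delta)^{-\frac{4\alpha}{4\alpha+3m}}\big\}.\tag{5.12}$$

The sum of the minima in (5.11) and (5.12) either contains $R_1$ or $R_3$, or equals $R_2$. It is therefore at least $\min\{R_1,R_2,R_3\}$. □

### 5.4.6 Proof of Corollary 5.3.1

*Proof.* For $p>0$, we have $\inf_B\{B/T+(1+B)^{-p}\}\asymp T^{-p/(1+p)}$. Thus (5.11) and (5.12) give a lower bound of order

$$x=\max\Big\{\min\big(T^{-\frac\alpha{\alpha+m}},T^{-\frac{2\alpha}{3\alpha+m}}\big),\ \min\big(T^{-\frac{2\alpha}{4\alpha+m}},T^{-\frac{4\alpha}{4\alpha+3m}}\big)\Big\}.$$

Comparing exponents gives the four orders in the table. In each row, substituting $B=Tx$ shows that the rate $R_i$ of the listed algorithm is $O(x)$. □

### 5.4.7 Proof of Theorem 5.3.2

*Proof.* Section 5.4.2 and Lemma 2.2.1 give the upper bound. For the lower bound, use Case II with $B=0$. Let $k$ be the smallest integer with $k^{m+\alpha}\ge C_1\sqrt{1+T\delta^2}$, where $C_1$ is large and depends on $\delta_0$.

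If $\delta\le1/200$, Lemma 2.2.1 gives $\delta'\le2\delta\le1/100$. As in Section 5.4.5, Lemma 5.4.1 forces $\bar\gamma<0.9$.

If $1/200<\delta\le\delta_0$, choose $x$ with $2e^{-x/4}=(1-\delta_0)/4$ and set $\eta=x/K$. For large $C_1$ we have $\eta\le1/4$. Moreover, $Ta^2\eta^2\le(200x/C_1)^2$, so the last term in Lemma 5.4.3 is at most $(1-\delta_0)/4$. That lemma gives $1-\bar\gamma\ge(1-\delta_0)/4$.

In both ranges, (5.4) yields $\sup_{\mathcal P_\alpha}\bar r+K/T\ge ca^2$, and $a^2\asymp R_1$. Finally,

$$\frac K{Ta^2}\le CT^{-m/(2\alpha+2m)}\to0$$

uniformly in $\delta$, which proves the lower bound.

A sequence with $\sup_{\mathcal P_\alpha}\bar r=o(T^{-\alpha/(\alpha+m)})$ is therefore eventually not $\delta_0$-safe, for every $\delta_0<1$. Letting $\delta_0$ tend to one sufficiently slowly gives the asserted laws and tests. □

# Chapter 6. Conclusion

An adaptive experiment can learn the optimal allocation and still deliver data that every statistical procedure may treat as an RCT, up to a prescribed error in probability. We determined the minimax cost of this requirement. One of three mechanisms is always rate-optimal: adding noise, discarding a pilot, or withholding subjects so that two selection biases cancel.

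The results have some limits. The optimal tuning uses $\alpha$, and the guarantee applies only to analyses that do not use enrollment times or withheld records. In Theorem 5.3.1, $r(\hat\pi)$ is the excess variance of the RCT that the report approximates. Total variation does not control second-order terms of the actual mean squared error, so we claim such control only in Theorem 5.3.2, where nobody is withheld. We have not studied sharp constants or numerical performance.

# Appendix

## A Mathematical Tools

The following facts are standard. We include their short proofs.

**Proposition A.1.** If $p_\eta$ are positive probability densities that are continuously differentiable in $\eta$, then

$$\mathrm{TV}(p_\lambda,p_0)\le\frac12\int_0^\lambda\mathbb E_\eta|\partial_\eta\log p_\eta|\,d\eta .$$

*Proof.* Integrate $|p_\lambda-p_0|\le\int_0^\lambda|\partial_\eta p_\eta|\,d\eta$ and apply Tonelli's theorem. □

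**Proposition A.2.** Let $S$ be a sum of $T$ independent copies of a bounded centered vector $Z$ with covariance $\Sigma$. For a symmetric matrix $A$,

$$\mathrm{Var}(S^\top AS)=T\,\mathrm{Var}(Z^\top AZ)+2T(T-1)\,\mathrm{tr}(A\Sigma A\Sigma).$$

*Proof.* The terms $Z_i^\top AZ_i$ and $2Z_i^\top AZ_j$, $i<j$, are pairwise uncorrelated. Each term of the second kind has variance $4\,\mathrm{tr}(A\Sigma A\Sigma)$. □

**Proposition A.3.** Let $\xi$ have independent standard logistic coordinates. Let $b$ be a smooth vector field that is bounded together with its first two derivatives. Put $\mathcal Db=\sum_j(\rho'(\xi_j)b_j-\partial_jb_j)$. Then

$$\mathbb E(\mathcal Db)^2\le\tfrac12\mathbb E\|b\|^2+\mathbb E\|\nabla b\|_{\mathrm F}^2 .$$

*Proof.* Integration by parts gives $\mathbb E[f\,\mathcal Db]=\mathbb E\langle\nabla f,b\rangle$. Apply this twice, using $\partial_l\mathcal Db=\rho''(\xi_l)b_l+\mathcal D(\partial_lb)$, to obtain

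$$\mathbb E(\mathcal Db)^2=\sum_l\mathbb E[\rho''(\xi_l)b_l^2]+\sum_{j,l}\mathbb E[\partial_jb_l\,\partial_lb_j].$$

The claim follows from $\rho''\le1/2$ and the Cauchy–Schwarz inequality. □
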